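\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hG}{h_{\mathrm G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Six-Term Expansion of the per Soliton Capacity\\ of the Noncentral Chi Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity of the memoryless noncentral chi channel with $2n$ degrees of freedom, which models soliton amplitude modulation for $n=2,3$, is studied under an average energy constraint. For fixed $n$ and large signal-to-noise ratio $\rho$, it is determined with error $O(\rho^{-5/2})$ in terms of two constants defined by a concave variational problem. One fixed infinite constellation with Maxwell--Boltzmann weighting attains this accuracy. An explicit approximation with error $O(\sqrt{\rho+n}/\rho)$, uniformly in $n$ and $\rho\ge\sqrt n$, is also derived, and the optimal input is proven to be unique and discrete for all $n$ and $\rho$.
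\end{abstract}

\section{Introduction}
Information rates in optical fibre are limited by the interplay of dispersion, Kerr nonlinearity and amplifier noise \cite{Essiambre}. One way of living with the nonlinearity is to modulate quantities that it conserves, namely the eigenvalues of the nonlinear Fourier transform (NLFT) \cite{Nyu,Yousefi,Meron}. The simplest such scheme sends one soliton per time slot and encodes the data in its amplitude. Perturbation theory then leads to a noncentral chi channel with $2n$ degrees of freedom, where $n=2$ for one polarisation \cite{Derevyanko} and $n=3$ for two \cite{S18}.

Let $C_n(\rho)$ be the capacity of this channel, in nats, at signal-to-noise ratio (SNR) $\rho$. Shevchenko et al.\ \cite[Theorem~2]{S15} showed that for $n=2$ a Rayleigh input achieves $(\frac12+o(1))\log\rho$. They later refined this rate to $\frac12\log(e^{1+\gamma}\rho/4\pi)+o(1)$ for every $n$, where $\gamma$ is Euler's constant \cite[Theorem~3]{S18}. For $n=1$, Lapidoth \cite{Lapidoth} had proved that
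\begin{equation}\label{known}
C_n(\rho)=\tfrac12\log(\rho/2)+o(1),
\end{equation}
with a half-Gaussian input. His duality method extends to more degrees of freedom (cf.\ \cite{LM,Durisi}), and we regard \eqref{known} as known for every fixed $n$. Related work includes numerical evaluations and bounds for amplified direct detection \cite{Ho,Keykhosravi}, and approximations of the soliton capacity by a variance normalising transform \cite{Chen}. Katz and Shamai \cite{Katz} proved that the optimal input is discrete for $n=1$, and the same was expected in \cite[Sec.~IV]{S18} for larger $n$. We know of no published result that identifies the $o(1)$ term in \eqref{known}.

In this paper we find the next four terms. For fixed $n$, with $r=\rho+n$,
\[
C_n(\rho)=\tfrac12\log\frac r2+\frac{\gamma_1}{r^{1/2}}+\frac{\gamma_2}{r}+\frac{\gamma_3}{r^{3/2}}+\frac{\gamma_4}{r^2}+O(r^{-5/2})
\]
(Theorem~\ref{main}). The $\gamma_k$ are explicit polynomials in $n$ and two constants. These constants come from a variational problem that does not involve $\rho$; we have no closed form for them. For the channel of \cite{S15} we prove $\gamma_1>0.06$, so its capacity exceeds the asymptote \eqref{known} by an amount of exact order $\rho^{-1/2}$. We also approximate $C_n(\rho)$ by an explicit formula, uniformly in $n$ and $\rho\ge\sqrt n$ (Theorem~\ref{uniform}), and confirm the discreteness expected in \cite{S18} (Theorem~\ref{discrete}).

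The work closest in method is that of Fan et al.\ \cite{Fan} on the peak-limited additive Gaussian channel. They express the boundary correction to its capacity through an entropy functional on a half-line, and they derive flatness of the optimal output by localising the optimality conditions \cite[Theorem~1.3, Lemma~3.1]{Fan}. Lemmas~\ref{opt} and~\ref{tail} below are counterparts of those results. In our setting the noise depends on the signal, the boundary layer has an algebraic tail, and the energy constraint perturbs the whole optimiser. We also use the duality bound \cite{LM,LMW}, Smith's analyticity argument \cite{Smith}, and Maxwell--Boltzmann shaping \cite{KP}.

\section{The Propagation Equation and the Noncentral Chi Channel Model}

\subsection{Waveform channel}
In normalised units, the field in a fibre with anomalous dispersion and ideal distributed amplification obeys
\[
i\,\partial_zq+\tfrac12\partial_t^2q+|q|^2q=\text{white Gaussian noise}.
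\]
In each slot the transmitter launches a soliton $A_0\sech(A_0t)$, of energy $2A_0$, and the receiver extracts an amplitude $A$ by the NLFT. As in \cite{S15}, interactions between slots are neglected and the perturbative law of $A$ given $A_0$ is taken as the channel. All our results concern this discrete-time channel.

\subsection{Discrete-time channel}
Let $\sigma_{\mathrm N}^2$ be the accumulated noise variance of \cite{S15}, and put $X=\sqrt{2A_0}/\sigma_{\mathrm N}$ and $Y=\sqrt{2A}/\sigma_{\mathrm N}$. The channel of \cite{S15,S18} becomes
\begin{equation}\label{channel}
Y=|X\mathbf e_1+\mathbf N|,\qquad X\ge0,\quad \mathbf N\sim\mathcal N(0,\mathrm{Id}_{2n}),
\end{equation}
and their SNR $\rho=\E A_0/\sigma_{\mathrm N}^2$ equals $\E X^2/2$. We allow any integer $n\ge1$, since \eqref{channel} also describes an energy detector that collects $n$ complex noise modes.

Put $\kappa=n-\frac12$ and let $\phi$ be the standard normal density. The density of $Y$ given $X=x$ has the two forms
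\begin{align}
w_x(y)&=\phi(y-x)\,(y/x)^\kappa B(xy),&B(t)&=\sqrt{2\pi t}\,e^{-t}I_{n-1}(t),\label{formB}\\
w_x(y)&=w_0(y)\,e^{-x^2/2}\Lambda(xy),&\Lambda(t)&=(n-1)!\,(2/t)^{n-1}I_{n-1}(t),\label{formL}
\end{align}
where $w_0(y)\propto y^{2n-1}e^{-y^2/2}$. We use the following standard facts about the modified Bessel function $I_{n-1}$ \cite[Ch.~10]{DLMF}. First, $B(t)\asymp(t/(1+t))^\kappa$ for $t>0$, and at infinity $B$ has a termwise differentiable asymptotic series in $1/t$, with
\begin{equation}\label{logB}
\log B(t)=\tfrac12\kappa(1-\kappa)\big(t^{-1}+\tfrac12t^{-2}\big)+O(t^{-3}).
\end{equation}
Second, $\Lambda$ is the moment generating function of a symmetric random variable in $[-1,1]$, and $\Lambda(t)=\prod_k(1+t^2/j_k^2)$ with $0<j_1<j_2<\cdots$ and $\sum j_k^{-2}<\infty$.

For a function $u$ and a measure $\mu$ on $[0,\infty)$, write
\[
Wu(x)=\int_0^\infty w_x(y)u(y)\dd y,\qquad p_\mu(y)=\int w_x(y)\,\mu(\mathrm dx),
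\]
and write $p_u$ if $\mu$ has density $u$. With $h$ denoting differential entropy, let
\[
\hG=\tfrac12\log(2\pi e),\qquad \Delta(x)=\hG-h(Y\mid X=x).
\]
The letters $c,K$ denote positive constants that may change from line to line. They and the implied constants may depend on $n$, except in Theorem~\ref{uniform}.

\section{Main results}
The capacity per soliton is
\[
C_n(\rho)=\sup_{\E X^2\le2\rho}I_{XY},\qquad I_{XY}=h(Y)-\hG+\E\Delta(X).
\]
Our trial input is built from the functional
\begin{equation}\label{J}
J(\mu)=\int\Delta\dd\mu-\int_0^\infty\Phi(p_\mu(y))\dd y,\qquad\Phi(p)=p\log p-p+1\ge0,
\end{equation}
defined on the positive measures $\mu$ on $[0,\infty)$ for which the second integral is finite. Such measures have infinite mass. We shall see that $J$ has a unique maximiser $\mu_*$, and we use the input laws
\begin{equation}\label{trial}
P_\theta(\mathrm dx)\propto e^{-\theta x^2}\mu_*(\mathrm dx),\qquad\theta>0.
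\end{equation}
The first two lemmas describe the channel, and the next two describe $\mu_*$. Call a function $u$ \emph{regular} if it is integrable on bounded subsets of $[0,\infty)$ and has an asymptotic series $\sum_{k\ge0}u_ky^{-2k}$ at infinity.

\begin{lemma}\label{kernel}
(i) For all $x\ge0$ and $y>0$,
\begin{equation}\label{gauss}
w_x(y)\le K\min(1,y)^{2\kappa}e^{-(x-y)^2/4},
\end{equation}
and $w_x(y)\ge c_L\min(1,y)^{2\kappa}$ when $|x-y|\le L$.

(ii) If $u$ is regular, so are $Wu$ and $p_u$. The $k$th coefficient of each is $u_k$ plus a linear combination of $u_0,\dots,u_{k-1}$. In particular,
\[
Wu(x)=u_0+u_1x^{-2}+\big(u_2+(3-2\kappa)u_1\big)x^{-4}+O(x^{-6}).
\]

(iii) $\Delta$ is bounded, continuous and regular, and
$\Delta(x)=\frac\kappa2x^{-2}+(\kappa-\frac34\kappa^2)x^{-4}+O(x^{-6})$.
\end{lemma}
\begin{IEEEproof}
By \eqref{formB}, $w_x(y)\asymp\phi(y-x)(y^2/(1+xy))^\kappa$. This gives (i), since $y^2/(1+xy)\le\min\{y^2,\,2+4(x-y)^2\}$. As $|w\log w|\le K\sqrt w$ for bounded $w$, it also shows that $\Delta$ is bounded and continuous.

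To expand $Wu(x)$, $p_u(x)$ and $\Delta(x)$, use the kernels
\[
w_x(x+t)=\phi(t)(1+t/x)^{\kappa}B\big(x^2(1+t/x)\big),\qquad
w_{x+t}(x)=\phi(t)(1+t/x)^{-\kappa}B\big(x^2(1+t/x)\big).
\]
By \eqref{gauss}, the range $|t|>\sqrt x$ contributes less than any power of $1/x$. In the remaining range, the factors multiplying $\phi(t)$, their logarithms, and $u(x+t)$ have expansions of any order in $t/x$ and $x^{-2}$. Odd powers of $t$ integrate to zero. This proves regularity and the triangular form of the coefficients.

To compute them, let $\mathcal L=\frac12\partial_x^2+\frac\kappa x\partial_x$, which is half the radial Laplacian. If $u$ is a power or a logarithm for large $y$, Taylor's formula in $\mathbb R^{2n}$ gives $Wu\sim\sum_j\mathcal L^ju/j!$. This yields the formula in (ii). Given $X=x$, it also yields, with errors $O(x^{-6})$,
\begin{align*}
\E(Y-x)^2=2x^2+2n-2x\,\E Y&=1-\kappa(1-\kappa)\big(x^{-2}+(2-\kappa)x^{-4}\big),\\
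\E\log(Y/x)&=(\kappa-\tfrac12)\big(x^{-2}+(\tfrac32-\kappa)x^{-4}\big),\\
\E\log B(xY)&=\tfrac12\kappa(1-\kappa)\big(x^{-2}+(\tfrac32-\kappa)x^{-4}\big),
\end{align*}
where the last line uses \eqref{logB}. Substitute these into
$\Delta=\frac12-\frac12\E(Y-x)^2+\kappa\,\E\log(Y/x)+\E\log B(xY)$.
\end{IEEEproof}

\begin{lemma}\label{zeros}
If $F$ is entire, then $F-\Delta$ has finitely many zeros in each bounded subset of $[0,\infty)$. This applies to $F=Wu$ whenever $|u(y)|\le K(1+y^2+|\log y|)$.
\end{lemma}
\begin{IEEEproof}
Such a function $Wu$ is entire by \eqref{formL} and $|\Lambda(z)|\le e^{|z|}$. Again by \eqref{formL},
\[
\Delta(x)=\hG+W\log w_0(x)-\tfrac12x^2+e^{-x^2/2}H(x),\qquad H(x)=\int_0^\infty w_0(y)\Psi(xy)\dd y,
\]
where $\Psi=\Lambda\log\Lambda$. It is therefore enough to treat $F-H$ for entire $F$.

In the sector $|\arg t|<\pi/4$, the product formula defines an analytic $\log\Lambda(t)$ of modulus at most $K|t|^2$. Hence $H$ is real analytic on $(0,\infty)$. On the real line the derivatives of $\log\Lambda$ are cumulants of variables in $[-1,1]$, and so are bounded. Thus $|\Psi^{(k)}(t)|\le K_ke^{2|t|}$, and $H$ is smooth at $0$. If $\Psi(t)=\sum\psi_kt^{2k}$ near $0$, the Taylor series of $H$ at $0$ is
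\[
\sum_k\psi_k\,2^k\frac{(n+k-1)!}{(n-1)!}\,x^{2k}.
\]
Now $\Psi$ is not entire. Otherwise $\Psi/\Lambda$ would be a meromorphic primitive of $\Lambda'/\Lambda$, which has residue $1$ at $ij_1$. So $\limsup|\psi_k|^{1/k}>0$, and the series above has radius of convergence zero. Consequently $F-H$ has a nonzero Taylor coefficient at $0$, and its zeros do not accumulate there. By analyticity they do not accumulate in $(0,\infty)$ either.
\end{IEEEproof}

\begin{lemma}\label{opt}
$J$ has a unique maximiser $\mu_*$. For some $L$ and all $y\ge0$,
\begin{equation}\label{mass}
c\le\mu_*([y-L,y+L])\le K,\qquad f(y)\triangleq p_{\mu_*}(y)\asymp\min(1,y)^{2\kappa}.
\end{equation}
The function $s\triangleq W\log f-\Delta$ satisfies
\begin{equation}\label{KKT}
s\ge0\ \text{ on }[0,\infty),\qquad s=0\quad\mu_*\text{-almost everywhere}.
\end{equation}
The measure $\mu_*$ is discrete, with finitely many atoms in each bounded interval.
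\end{lemma}
\begin{IEEEproof}
Lebesgue measure lies in the domain of $J$ by Lemma~\ref{kernel}. Let $\|\mu\|=\sup_j\mu([j,j+1])$. Since $p_\mu\ge c\,\mu([j,j+1])$ on $[j+1,j+2]$, every measure in the domain has $\|\mu\|<\infty$, and $\int\Phi(p_\mu)\ge\Phi(c\|\mu\|)$ if $c\|\mu\|\ge1$. Also $\int|\Delta|\dd\mu\le K\|\mu\|$. As $\Phi$ is superlinear, $J$ is bounded above and $\|\mu\|$ is bounded along a maximising sequence. Take a vaguely convergent subsequence. By Lemma~\ref{kernel}, $p_\mu(y)$ and $\int\Delta\dd\mu$ pass to the limit, and Fatou's lemma shows that the limit is a maximiser.

Strict convexity of $\Phi$ makes $f$ unique. By \eqref{formL}, $p_\mu$ determines all moments of $x^2$ under $e^{-x^2/2}\mu$. These determine $\mu$, because $x^2$ has an exponential moment. So $\mu\mapsto p_\mu$ is injective and $\mu_*$ is unique.

If $L$ is large and $c$ is small, then $\mu_*([y-L,y+L])<c$ and \eqref{gauss} force $f\le\frac12$ on $[y,y+1]$. This is impossible for large $y$, since $\int\Phi(f)<\infty$. Enlarging $L$ covers all $y$, and Lemma~\ref{kernel}(i) then gives the bounds on $f$.

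Adding a small point mass at $x$ changes $J$ at rate $-s(x)$, so $s\ge0$. Removing a small multiple of $\mu_*|_{[0,R]}$ changes $J$ at rate $\int_{[0,R]}s\dd\mu_*$, which must then vanish. Both derivatives are justified by dominated convergence, as the perturbed output lies between $f/2$ and $K$. Discreteness follows from Lemma~\ref{zeros}.
\end{IEEEproof}

Let $\E_y$ denote expectation over $x$ under the probability measure $w_x(y)\mu_*(\mathrm dx)/f(y)$.

\begin{lemma}\label{tail}
For all $y>0$ we have $\E_y\,e^{(x-y)^2/8}\le K$. As $y\to\infty$,
\begin{gather}
f(y)=1+\frac{\kappa}{2y^2}+\frac{\kappa(3\kappa-4)}{8y^4}+O(y^{-6}),\label{ftail}\\
\E_y(x-y)=-\kappa/y+O(y^{-2}),\qquad\E_y(x-y)^2=1+O(y^{-1}).\label{post}
\end{gather}
\end{lemma}
\begin{IEEEproof}
The first claim follows from \eqref{gauss} and \eqref{mass}. For the others we compare $\mu_*$ with a density that nearly satisfies \eqref{KKT}.

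\emph{Step 1: the comparison density.} Let $m(x)=1+\sum_{k=1}^6m_kx^{-2k}$ beyond some point and $m=1$ before it, the point being so large that $\frac12\le m\le2$. Put $g=p_m$. By Lemma~\ref{kernel}(ii), the $k$th coefficient of $W\log g$ is $m_k$ plus a polynomial in $m_1,\dots,m_{k-1}$. We can therefore choose the $m_k$ successively so that
\[
s_0\triangleq W\log g-\Delta=O(x^{-14}).
\]
Lemma~\ref{kernel}(ii) and (iii) then give $\log g=\frac\kappa2y^{-2}+(\frac{\kappa^2}4-\frac\kappa2)y^{-4}+O(y^{-6})$, so $g$ has the expansion \eqref{ftail}. Also $g\asymp f$ on $(0,\infty)$.

Let $\sigma=\mu_*-m\dd x$, which has uniformly bounded variation on unit intervals, and let
\[
G_k(y)=\int(x-y)^k\phi(x-y)\,\sigma(\mathrm dx).
\]
Each $G_k$ is bounded, and $G_k'=G_{k+1}-kG_{k-1}$. So all derivatives of $G_0$ are bounded, and $G_k$ is a linear combination of $G_0,\dots,G_0^{(k)}$.

Let $R$ be large, $y\in I_R=[R/4,8R]$, $\zeta\in C_c^\infty(0,\infty)$ and $\zeta_R(x)=\zeta(x/R)$. The $k$th derivative of $x\mapsto\zeta_R(x)(y/x)^\kappa B(xy)$ is uniformly $O(R^{-k})$, and its value at $x=y$ is $\zeta_R(y)+O(R^{-2})$. Taylor's formula at $x=y$ gives, for each $j\ge0$,
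\begin{equation}\label{comm}
\int(x-y)^j\zeta_R(x)w_x(y)\,\sigma(\mathrm dx)=\zeta_R(y)G_j(y)+O\Big(R^{-1}\sum_{k=0}^{13}|G_{j+k}(y)|+R^{-14}\Big).
\end{equation}
By \eqref{gauss} this also holds for $\zeta\equiv1$. In that case the left side for $j=0$ is $f-g$.

\emph{Step 2: decay of $G_0$.} Consider the statement
\begin{equation}\label{ind}
\|G_0\|_{L^2[R,2R]}=O(R^{-\nu})\qquad(R\to\infty).
\end{equation}
It holds for $\nu=-\frac12$. Whenever it holds, we have
\begin{equation}\label{Gk}
\|G_k\|_{L^2(I_R)}=O(R^{-\nu+1/2})\quad\text{for every }k.
\end{equation}
Indeed, on intervals of length at least $1$ the $L^2$ norms obey the interpolation inequality
$\|G_0^{(k)}\|\le K_M(\eta^{-k}\|G_0\|+\eta^{M-k}\|G_0^{(M)}\|)$ for $0<\eta\le1$ and $0<k<M$. Take $\eta=R^{-1/(2k)}$ and $M$ large.

Assume \eqref{ind} with $\nu\le\frac{25}4$. Fix $\zeta\ge0$ supported in $[\frac12,4]$ and equal to $1$ on $[1,2]$. By \eqref{comm} and \eqref{Gk}, in $L^2(I_R)$,
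\begin{equation}\label{three}
\|f-g-G_0\|+\|p_{\zeta_R\sigma}-\zeta_R(f-g)\|=O(R^{-\nu-1/2}),\qquad\|f-g\|=O(R^{-\nu}).
\end{equation}
Fubini's theorem and \eqref{KKT} give
\[
\int p_{\zeta_R\sigma}\log\frac fg\dd y=\int\zeta_R(s-s_0)\dd\sigma=-\int\zeta_R\,s\,m\dd x-\int\zeta_Rs_0\dd\sigma\le KR^{-13}.
\]
The part of the left side outside $I_R$ is $O(R^{-13})$ by \eqref{gauss}. On $I_R$ we have $f,g\asymp1$, so $(f-g)\log(f/g)\ge c(f-g)^2$ and $|\log(f/g)|\le K|f-g|$. By \eqref{three} and the Cauchy--Schwarz inequality,
\[
\int\zeta_R(f-g)^2\dd y\le K\big(R^{-13}+R^{-2\nu-1/2}\big)\le KR^{-2\nu-1/2}.
\]
With \eqref{three}, this proves \eqref{ind} for $\nu+\frac14$. After finitely many steps we reach $\nu=\frac{13}2$.

\emph{Step 3: conclusion.} Now \eqref{Gk} bounds both $G_k$ and $G_k'$ by $O(R^{-6})$ in $L^2(I_R)$, so $G_k(y)=O(y^{-6})$ pointwise. By \eqref{comm},
\[
\int(x-y)^jw_x(y)\,\sigma(\mathrm dx)=O(y^{-6}),\qquad j=0,1,2.
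\]
The case $j=0$ gives \eqref{ftail}. The other two give \eqref{post}, because
$w_{y+t}(y)m(y+t)=\phi(t)\big(1-\kappa t/y+O((1+t^2)/y^2)\big)$ for $|t|\le\sqrt y$.
\end{IEEEproof}

The function $f$ gives an exact expression for the mutual information, and hence an upper bound at every SNR. For $\lambda>0$ put
\[
Z(\lambda)=\int_0^\infty e^{-\lambda y^2}f(y)\dd y,\qquad Q_\lambda(y)=e^{-\lambda y^2}f(y)/Z(\lambda).
\]

\begin{theorem}\label{identity}
For the channel \eqref{channel}, any input with $\E X^2<\infty$, and any $\lambda>0$,
\begin{equation}\label{MI}
I_{XY}=\log Z(\lambda)+\lambda(\E X^2+2n)-\hG-\E s(X)-D(p_Y\|Q_\lambda),
\end{equation}
where $D$ is relative entropy. Consequently, for every $\rho>0$,
\begin{equation}\label{U}
C_n(\rho)\le U(\rho)\triangleq\inf_{\lambda>0}\big\{\log Z(\lambda)+2\lambda(\rho+n)\big\}-\hG.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Write $h(Y)=-\E\log Q_\lambda(Y)-D(p_Y\|Q_\lambda)$, and use $\E Y^2=\E X^2+2n$, $W\log f=\Delta+s$ and $s\ge0$.
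\end{IEEEproof}

By \eqref{ftail}, the constants
\begin{equation}\label{ab}
a=a_n\triangleq\frac1{\sqrt\pi}\int_0^\infty(f-1)\dd y,\qquad
b=b_n\triangleq\frac1{4\sqrt\pi}\int_0^\infty\Big(y^2(f-1)-\frac\kappa2\Big)\dd y
\end{equation}
are finite. By \eqref{KKT} and Fubini's theorem, $\int\Delta\dd\mu_*=\int f\log f\dd y$, and so
\begin{equation}\label{amax}
\sqrt\pi\,a=\max_\mu J(\mu).
\end{equation}
We can now state the main result.

\begin{theorem}\label{main}
Fix $n\ge1$, and put $r=\rho+n$ and $\kappa=n-\frac12$. As $\rho\to\infty$, the capacity of the channel \eqref{channel} satisfies
\begin{align}
C_n(\rho)={}&\frac12\log\frac r2+\frac a{r^{1/2}}-\frac{\kappa+3a^2}{4r}+\Big(\frac{7a^3}8+\frac{\kappa a}2-b\Big)\frac1{r^{3/2}}\nonumber\\
&+\Big(\frac{5ab}2-\frac{5a^4}4-\kappa a^2-\frac{\kappa(3\kappa+2)}{48}\Big)\frac1{r^2}+O(r^{-5/2}).\label{expansion}
\end{align}
The input \eqref{trial}, with $\theta$ chosen so that $\E X^2=2\rho$, achieves $C_n(\rho)-O(\rho^{-5/2})$.
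\end{theorem}
\begin{IEEEproof}
\emph{Step 1: the bound \eqref{U} is tight.} The second moment of $P_\theta$ is continuous and decreasing in $\theta$. By \eqref{mass} it is of order $1/\theta$ as $\theta\to0$. So for large $\rho$ the required $\theta$ exists, and $\theta\asymp1/\rho$. Choose
\[
\lambda=\theta-2\theta^2.
\]
With $V=x^2-y^2$, the output density of $P_\theta$ is proportional to $\omega Q_\lambda$, where
\[
\omega(y)=e^{\theta(1-2\kappa)-2\theta^2y^2}\,\E_y\,e^{-\theta V}.
\]
Put $t=x-y$ and $\bar y=1+y$. Since $V=2yt+t^2$, Lemma~\ref{tail} gives, for all $y>0$,
\[
\E_yV=1-2\kappa+O(1/\bar y),\qquad\E_yV^2=4y^2+O(\bar y).
\]
If $\theta\bar y\le1$ and $\theta\le\frac1{16}$, then $\theta|V|\le2|t|+t^2/16$, and so $\E_y|V|^3e^{\theta|V|}\le K\bar y^3$. In this range Taylor's formula gives
\[
\E_y\,e^{-\theta V}=1-\theta(1-2\kappa)+2\theta^2y^2+O\big(\theta/\bar y+\theta^2\bar y+\theta^3\bar y^3\big).
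\]
The prefactor in $\omega$ cancels the two explicit corrections, up to $O(\theta^2+\theta^4y^4)$. As $\theta^2\bar y$ is the geometric mean of the other two error terms,
\[
\omega(y)-1=O\big(\theta/\bar y+\theta^3\bar y^3\big)\qquad(\theta\bar y\le1).
\]
For every $y$ we have $-\theta V\le2\theta y|t|\le t^2/8+8\theta^2y^2$, so $\omega(y)\le Ke^{8\theta^2y^2}$. Also $Q_\lambda(y)\le K\sqrt\theta\,e^{-\theta y^2/2}$. The range $\theta\bar y>1$ thus contributes $O(e^{-c/\theta})$ to the next integral, and
\[
\int(\omega-1)^2Q_\lambda\dd y\le K\sqrt\theta\,\big(\theta^2+\theta^6\,\theta^{-7/2}\big)+O(e^{-c/\theta})=O(\theta^{5/2}).
\]
Relative entropy is at most the chi-squared divergence, so
\[
D(p_Y\|Q_\lambda)\le\frac{\Var_{Q_\lambda}\omega}{(\E_{Q_\lambda}\omega)^2}=O(\rho^{-5/2}).
\]
Under $P_\theta$ we have $s(X)=0$ almost surely. Theorem~\ref{identity} now gives
\begin{equation}\label{sandwich}
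U(\rho)-O(\rho^{-5/2})\le I_{XY}\le C_n(\rho)\le U(\rho).
\end{equation}

\emph{Step 2: expansion of $Z$.} Write \eqref{ftail} as $f=1+c_1y^{-2}+c_2y^{-4}+f_3$, so that $\int_0^\infty y^4|f_3|\dd y<\infty$. With $z=\lambda y^2$,
\[
e^{-z}f=e^{-z}+(f-1)+c_1\frac{e^{-z}-1}{y^2}-\lambda\big(y^2(f-1)-c_1\big)+(e^{-z}-1+z)\Big(\frac{c_2}{y^4}+f_3\Big).
\]
Integrating, and using $0\le e^{-z}-1+z\le z^2/2$ for the term with $f_3$, we get
\[
Z(\lambda)=\sqrt\pi\,\big(\tfrac12\lambda^{-1/2}+a-c_1\lambda^{1/2}-4b\lambda+\tfrac23c_2\lambda^{3/2}\big)+O(\lambda^2).
\]
Hence $\log Z(\tau^2/4)=\log(\sqrt\pi/\tau)+\ell(\tau)+O(\tau^5)$, where $\ell(\tau)=\sum_{k=1}^4l_k\tau^k$ and
\[
l_1=a,\quad l_2=-\frac\kappa4-\frac{a^2}2,\quad l_3=\frac{a^3}3+\frac{\kappa a}4-b,\quad l_4=ab-\frac{a^4}4-\frac{\kappa a^2}4-\frac\kappa{24}.
\]

\emph{Step 3: minimisation.} Put $\varepsilon=r^{-1/2}$ and $\lambda=\varepsilon^2v^2/4$. Uniformly for $v\in[\frac12,2]$,
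\[
\log Z(\lambda)+2\lambda r-\hG=\tfrac12\log\frac r2+\Big[\frac{v^2-1}2-\log v+\ell(\varepsilon v)\Big]+O(\varepsilon^5).
\]
The left side is convex in $\lambda$, and for small $\varepsilon$ it is smaller at $v=1$ than at both endpoints. So the infimum in \eqref{U} is attained in this range. By the implicit function theorem, the minimum of the bracket is an analytic function $\sum_{k\ge1}\gamma_k\varepsilon^k$. At the minimiser, $\tau=\varepsilon v$ solves $\tau=\varepsilon(1-\tau\ell'(\tau))^{1/2}$, and $\sum k\gamma_k\varepsilon^k=\tau\ell'(\tau)=1-\tau^2/\varepsilon^2$. By Lagrange inversion, $\gamma_k$ is $-2/(k(k+2))$ times the coefficient of $\tau^k$ in $(1-\tau\ell'(\tau))^{1+k/2}$. Thus
\[
\gamma_1=l_1,\quad\gamma_2=l_2-\frac{l_1^2}4,\quad\gamma_3=l_3-l_1l_2+\frac{l_1^3}{24},\quad\gamma_4=l_4-l_2^2-\frac32l_1l_3+\frac12l_1^2l_2.
\]
Substituting the $l_k$ and using \eqref{sandwich} proves \eqref{expansion}.
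\end{IEEEproof}

By \eqref{MI} and \eqref{sandwich}, every admissible input falls short of capacity by at least $\E s(X)-O(\rho^{-5/2})$. The function $s$ is positive outside a discrete set, and the half-Gaussian density is at least $c\rho^{-1/2}$ on $[0,1]$. For large $\rho$ that input therefore loses at least $c\rho^{-1/2}$, whereas \eqref{trial} loses $O(\rho^{-5/2})$. The loss of the Rayleigh input tends to $\frac12\log(2\pi/e^{1+\gamma})$, about $0.19$ bit.

For the single-polarisation soliton channel, the first correction in \eqref{expansion} is positive.

\begin{proposition}\label{sign}
$a_2>0.06$.
\end{proposition}
\begin{IEEEproof}
We insert a test measure in \eqref{amax}. Below, $\chi_k$ and $\chi_k'$ are independent chi variables with $k$ degrees of freedom. Let $\nu_v$ be the law of $\sqrt{v-1}\,\chi_4$, whose output density is $y^3e^{-y^2/2v}/(2v^2)$, and let
\[
\mu=2\delta_0+\int_3^\infty\sqrt{2/(\pi v)}\;\nu_v\dd v.
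\]
The substitution $z=y/\sqrt v$ gives $p_\mu-1=2w_0-\Theta$, where $\Theta(y)=\Pr(\sqrt3\chi_3>y)$. Gaussian integration, in polar coordinates for the last integral, gives
\[
\int w_0^2=\frac{15\sqrt\pi}{64},\qquad\int w_0\Theta=\Pr(\chi_4^2<3\chi_3^2)=\frac{47}{64},\qquad
\int\Theta^2=\sqrt3\,\E\min(\chi_3,\chi_3')=\sqrt{\frac3\pi}\Big(4\sqrt2-\frac72\Big).
\]
Since $\Phi(p)\le(p-1)^2$, it follows that $\int\Phi(p_\mu)<0.832$.

The entropy of $\chi_4$ gives $\Delta(0)=\frac12\log4\pi-\frac32\gamma>0.399$. For general $x$, view $Y$ as a function of $\mathbf N$. Its Hermite expansion shows that $\Var Y\le\frac12(\E|\nabla Y|^2+|\E\nabla Y|^2)$. Here $|\nabla Y|=1$, and $\E\nabla Y$ is parallel to $\mathbf e_1$. With $\Sigma=N_2^2+N_3^2+N_4^2$, the Cauchy--Schwarz inequality gives
\[
1-|\E\nabla Y|^2\ge\E\frac{\Sigma}{Y^2}\ge\frac{(\E\Sigma)^2}{\E[\Sigma Y^2]}=\frac3{x^2+6}.
\]
Hence $\Delta(x)\ge-\frac12\log\Var Y\ge3/(4(x^2+6))$. By Jensen's inequality, $\int\Delta\dd\nu_v\ge3/(16v+8)\ge9/(56v)$ for $v\ge3$. Therefore
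\[
\sqrt\pi\,a_2\ge J(\mu)>0.798+\tfrac9{28}\sqrt{2/(3\pi)}-0.832>0.11.
\]
\end{IEEEproof}

Theorem~\ref{main}, like \eqref{known}, keeps $n$ fixed. The next theorem removes this restriction, at a lower order of accuracy. It rests on a variance normalising transform, an idea applied to solitons in \cite{Chen}. Define
\[
M(\lambda)=\int_{\sqrt n}^\infty e^{-\lambda(t^2-n)}\dd t=\sqrt{\frac\pi{4\lambda}}\,e^{\lambda n}\erfc\sqrt{\lambda n},\qquad
\widetilde C_n(\rho)=\min_{\lambda>0}\{\log M(\lambda)+2\lambda\rho\}-\hG.
\]

\begin{theorem}\label{uniform}
There is an absolute constant $K$ such that, for all $n\ge1$ and $\rho\ge\sqrt n$,
\[
|C_n(\rho)-\widetilde C_n(\rho)|\le K\,\frac{\sqrt{\rho+n}}\rho.
\]
In particular, $C_n(\rho)=\log(\rho/\sqrt{\rho+n})+O(1)$ uniformly in this range.
\end{theorem}
\begin{IEEEproof}
All constants in this proof are absolute. Fix the minimising $\lambda$, put $M=M(\lambda)$, and let $T$ have density $e^{-\lambda(t^2-n)}/M$ on $[\sqrt n,\infty)$. Stationarity gives $\E(T^2-n)=2\rho$, and integration by parts gives $2\lambda\,\E[T(T-\sqrt n)]=1$. Hence $\frac12\le2\lambda\rho\le1$, and
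\[
2\lambda\sqrt n\le1,\qquad M\asymp(\lambda\sqrt n+\sqrt\lambda)^{-1}\asymp\rho/\sqrt{\rho+n}.
\]
Both claims will follow from $|C_n-\widetilde C_n|\le K/M$.

\emph{Step 1: the transform.} Let $S=\vartheta(Y^2)$, where $\vartheta(v)=v/(2\sqrt n)$ for $v\le2n$ and $\vartheta(v)=\sqrt{v-n}$ for $v\ge2n$. The map $\vartheta$ is a concave $C^1$ bijection of $[0,\infty)$. Condition on $X=x$, and put
\[
t=\sqrt{x^2+n},\qquad u=t-\sqrt n,\qquad\xi=(Y^2-n-t^2)/(2t).
\]
The $k$th cumulant of $Y^2$ is $2^{k-1}(k-1)!\,(2n+kx^2)$. Thus $\E\xi=0$, $\E\xi^2=1$, $\E\xi^3\ge0$ and $\E\xi^4\le15$. Since $\vartheta(t^2+n)=t$, concavity gives $\E S\le t$ and $|S-t|\le2|\xi|$.

If $S<\sqrt n$, then $\xi<-u/2$. Otherwise
\[
(S-t)^2=\frac{4\xi^2}{(1+\sqrt{1+2\xi/t})^2}=\xi^2-\xi^3/t+O(\xi^4/t^2).
\]
For $u>0$, both cases give $(S-t)^2\le\xi^2-\xi^3/t+K\xi^4/u^2$. Together with $|S-t|\le2|\xi|$ and the moment bounds, these facts yield
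\begin{equation}\label{Smom}
\E(S-t)^2\le1+\frac K{(1+u)^2},\qquad\E(\sqrt n-S)_+\le2\,\E\big[|\xi|;\,\xi<-u/2\big]\le\frac K{(1+u)^2}.
\end{equation}

\emph{Step 2: lower bound.} Take $X=\sqrt{T^2-n}$. The density of $T$ is at most $1/M$, so \eqref{Smom} gives $\E(S-T)^2\le1+K/M$. Hence
\[
I_{XY}\ge h(T)-h(T-S)\ge\log M+2\lambda\rho-\hG-K/M.
\]

\emph{Step 3: conditional entropy.} Condition again on $X=x$. Then $Y^2$ is the sum of the squared output for $n=1$ and an independent $\chi^2_{2n-2}$. The first summand has entropy $\hG-\Delta(x)+\E\log2Y$, computed for $n=1$. This is continuous in $x$ and equals $\hG+\log2x+O(x^{-2})$ by Lemma~\ref{kernel} and its proof. Its entropy power is therefore at least $\max(c,4x^2-K)$. By Stirling's formula, the second summand has entropy $\hG+\frac12\log4n+O(1/n)$ for $n\ge2$, so its entropy power is at least $4n-K$. The entropy power inequality \cite{CT} gives
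\[
h(Y^2\mid X=x)\ge\hG+\log2t-K/t^2.
\]
Now $\vartheta'(Y^2)=1/(2\max(S,\sqrt n))$, and $\E\max(S,\sqrt n)\le t+K(1+u)^{-2}$ by \eqref{Smom}. Since $t\ge1+u$, Jensen's inequality yields
\begin{equation}\label{hS}
h(S\mid X=x)\ge\hG-K(1+u)^{-2}.
\end{equation}

\emph{Step 4: upper bound.} On $[0,\infty)$ take the probability density
\[
Q(v)\propto\exp\Big(-\lambda(v^2-n)_+-(\sqrt n-v)_++\frac{K_1}{(1+(v-\sqrt n)_+)^2}\Big).
\]
Its normalising constant is at most $M+K_2$, where $K_2$ depends only on $K_1$. We have $(S^2-n)_+=Y^2-2n+2\sqrt n(\sqrt n-S)_+$ and, given $X=x$, $\E(S-\sqrt n)_+\le u+2$. Using $2\lambda\sqrt n\le1$, \eqref{Smom}, \eqref{hS} and Jensen's inequality,
\[
D(p_{S|X=x}\|Q)\le\log(M+K_2)+\lambda x^2-\hG+\frac K{(1+u)^2}-\frac{K_1}{(3+u)^2},
\]
with $K$ independent of $K_1$. Choose $K_1=9K$. For any input, $I_{XY}$ is at most the average of the left side. Hence $C_n\le\widetilde C_n+K_2/M$.
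\end{IEEEproof}

For fixed $n$ we have $M(\lambda)=\sqrt{\pi/(4\lambda)}-\sqrt n+O(\sqrt\lambda)$, so $\widetilde C_n(\rho)=\frac12\log(\rho/2)-\sqrt{n/(\pi\rho)}+O(1/\rho)$. Comparing Theorems~\ref{main} and~\ref{uniform} gives
\[
a_n=-\sqrt{n/\pi}+O(1)\qquad(n\to\infty).
\]
The capacity thus approaches the asymptote \eqref{known} from above for $n=2$ and from below for large $n$. Proposition~\ref{sign} also shows that the order of the error in Theorem~\ref{uniform} is attained at $n=2$.

Finally, Lemma~\ref{zeros} applies to the exact optimiser as well.

\begin{theorem}\label{discrete}
For every $n\ge1$ and $\rho>0$, exactly one input law achieves $C_n(\rho)$. It is discrete, with infinitely many mass points and finitely many in each bounded interval.
\end{theorem}
\begin{IEEEproof}
Here constants may depend on $\rho$. The admissible laws form a weakly compact convex set. By \eqref{gauss} and Chebyshev's inequality, their output densities are at most $K/(1+y^2)$. So $I_{XY}$ is weakly continuous by dominated convergence, and a maximiser $P$ exists. It is unique because entropy is strictly concave and $\mu\mapsto p_\mu$ is injective.

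The function $C_n$ is concave, nondecreasing and unbounded, so it has a supergradient $2\lambda>0$ at $\rho$. Then $P$ maximises $I_{XY}-\lambda\E X^2$ over all inputs of finite second moment. By \eqref{formB}, $|\log p_P(y)|\le K(1+y^2+|\log y|)$. Differentiating along $(1-\epsilon)P+\epsilon\delta_x$ shows that
\[
\Delta(x)-W\log p_P(x)-\lambda x^2
\]
is everywhere at most its $P$-average. It therefore equals that average $P$-almost surely. By Lemma~\ref{zeros}, the support of $P$ is finite in each bounded interval.

Suppose that the support is bounded. Then \eqref{formL} gives $\log p_P(y)\le-y^2/2+K(1+y)$, so the displayed function is bounded above only if $\lambda\ge\frac12$. Since $C_n(\rho)>0$, we have $\E X^2>0$. The output $Y$ is a degraded version of $X+N_1$, and so $I_{XY}\le\frac12\log(1+\E X^2)<\lambda\E X^2$. The input $X=0$ would then give a larger value of $I_{XY}-\lambda\E X^2$, a contradiction.
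\end{IEEEproof}

\section{Conclusions}
Within the noncentral chi model, the lower bound $(\frac12+o(1))\log\rho$ of \cite{S15} has been replaced by upper and lower bounds on the capacity that agree to $O(\rho^{-5/2})$ for each fixed $n$. A single constellation, reweighted according to the SNR, attains this accuracy. An explicit approximation covers all $n$ simultaneously for $\rho\ge\sqrt n$, and the optimal input is always discrete. We have not determined whether the remainder in \eqref{expansion} has exact order $\rho^{-5/2}$. The constants $a$ and $b$ depend on the channel law at small amplitudes, where the perturbative description of a soliton is least accurate, so the corresponding corrections for the waveform channel remain open.

\end{document}
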